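\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{txfonts}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\calF}{\mathcal{F}}

\title{A direct completeness proof for the modal logic of Reverse Mathematics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mummert, Saadaoui, and Sovine introduced s-logic to describe routine reasoning with the implications and nonimplications of Reverse Mathematics. We give a short, self-contained proof that their tableau system is sound and complete for theories and signatures of any cardinality. Completeness takes one application of Zorn's lemma and one induction on formulas. It needs no separate finite case, no systematic tableau, and no compactness theorem; compactness of s-logic is a corollary. We also prove, by one short argument, that their deductive systems for two fragments of s-logic are complete over consistent theories.
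\end{abstract}

\maketitle

\section{Introduction}

Reverse Mathematics compares the strength of subsystems of second-order arithmetic~\cite{Simpson}. Its results usually say either that one subsystem proves another, or that some structure satisfies the first and not the second. Mummert, Saadaoui, and Sovine~\cite{MSS} write these assertions as $A \strictif B$ and $A \not\strictif B$, and call the resulting logic \emph{s-logic}. Their main theorem~\cite[Theorem~12]{MSS} states that a formula $\phi$ follows from an arbitrary theory $\Gamma$ exactly when their tableau system refutes $\Gamma$ together with the strict negation of~$\phi$. Our purpose is to give a simpler proof of this theorem, for the same system and in the same generality.

We know of two earlier treatments. The original proof begins with a finite theory, builds a finite saturated tableau involving several worlds, and extracts a frame from an open branch. It then reaches infinite theories through a translation into first-order logic and the first-order compactness theorem. The closest work to ours is by D'Agostino and Marcone~\cite{DM}, who observed that nonimplications can be considered one at a time. They use this to reduce s-logic to propositional logic and to define a different, simpler tableau system. Its completeness is inherited from the textbook theorem on propositional tableaux~\cite{BenAri}, whose proof again builds a terminating tableau and analyzes an open branch. To cover infinite theories by this route, one also needs propositional compactness.

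The proof below dispenses with the tableau construction, its termination argument, and the passage from finite to infinite theories. We keep $\Gamma$ fixed and consider the maximal sets of propositional formulas that can be asserted at one world variable without a refutation. Each such set determines a valuation, and these valuations form the required frame. The argument takes place in the original system, so no translation is needed, and the only result it quotes is Zorn's lemma.

The ingredients are known. The idea that one world at a time is enough comes from~\cite{DM}. Combining Lindenbaum's maximal sets with Hintikka's induction is a classical technique, found in Smullyan~\cite[Chapter~III]{Smullyan} and Fitting~\cite[Chapter~3]{Fitting}. In the same spirit, Fern\'andez D\'{\i}ez~\cite{FD} adapts Henkin's method to prove strong completeness of first-order tableaux without compactness. Taking maximal sets as worlds is the canonical model idea of modal logic~\cite[Chapter~4]{BRV}. Our contribution is to combine these into a single argument that replaces both stages of the earlier proofs.

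Section~\ref{sec:logic} reviews s-logic, and Section~\ref{sec:tableau} proves the main theorem, along with compactness and decidability for finite theories. Section~\ref{sec:fragments} shortens the proofs of the other two completeness theorems of~\cite{MSS}, which concern consistent theories in two fragments and which are quoted without new proofs in~\cite{DM}. Numbered references to \cite{MSS} and \cite{DM} follow the arXiv versions.

\section{Syntax and semantics of s-logic}\label{sec:logic}

We recall the definitions from~\cite{MSS}. Fix an infinite set of propositional variables, which need not be countable. Propositional formulas are built from these with $\lnot$, $\land$, $\lor$, and~$\to$. A \emph{literal} is a variable or a negated variable.

\begin{definition}[s-formulas]
For propositional formulas $A$ and $B$, we call $A \strictif B$ a \emph{strict implication} and $A \not\strictif B$ a \emph{strict nonimplication}. These are the \emph{s-formulas}, and any set of them is an \emph{s-theory}.
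\end{definition}

\begin{definition}[Valuations and frames]
A \emph{valuation} $w$ assigns $T$ or $F$ to each variable, and so to each propositional formula. It is a \emph{witness} for $A \not\strictif B$ if $w(A) = T$ and $w(B) = F$. By a \emph{frame} we mean a nonempty set of valuations. A frame \emph{satisfies} $A \not\strictif B$ if it contains a witness for that formula, and otherwise it satisfies $A \strictif B$. An s-theory is \emph{satisfiable} if some frame satisfies all its members.
\end{definition}

\section{Tableau system}\label{sec:tableau}

Eight of the ten rules of~\cite{MSS} have a common form, which we record by assigning one or two sets of formulas, called \emph{alternatives}, to each strict implication and to each propositional formula that is not a literal:
\[
\begin{array}{c|c@{\qquad\qquad}c|c}
\text{formula} & \text{alternatives} & \text{formula} & \text{alternatives} \\ \hline
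A \lor B      & \{A\},\ \{B\}       & \lnot(A \lor B)  & \{\lnot A, \lnot B\} \\
A \land B     & \{A, B\}            & \lnot(A \land B) & \{\lnot A\},\ \{\lnot B\} \\
A \to B       & \{\lnot A\},\ \{B\} & \lnot(A \to B)   & \{A, \lnot B\} \\
A \strictif B & \{\lnot A\},\ \{B\} & \lnot\lnot A     & \{A\}
\end{array}
\]
The seven propositional entries have the following property.
\begin{itemize}
\item[$(*)$] A valuation makes a nonliteral propositional formula $P$ true if and only if it makes all members of some alternative of $P$ true. Every member of an alternative of $P$ is shorter than~$P$.
\end{itemize}

\begin{definition}[Tableaux]
Fix an infinite set $W$ of \emph{world variables}. A \emph{tableau formula} is an s-formula or a pair $(A,u)$ with $A$ propositional and $u \in W$. A \emph{tableau} for a set of tableau formulas is a finite labeled tree with that set at the root. The children of a non-leaf node with label $\Delta$ are given by one of these rules, where $u \in W$.
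\begin{enumerate}
\item \emph{Decomposition of $P$ at $u$.} Here $P$ is a nonliteral with $(P,u) \in \Delta$, or a strict implication in $\Delta$. For each alternative $S$ of $P$ there is a child labeled $\Delta \cup \{(A,u) : A \in S\}$.
\item \emph{Rule $\not\strictif$.} Here $A \not\strictif B$ is in $\Delta$, and $u$ is \emph{new}, meaning that it does not occur in~$\Delta$. There is one child, labeled $\Delta \cup \{(A,u), (\lnot B,u)\}$.
\item \emph{Rule $C$.} Here $A$ is any propositional formula. The children are labeled $\Delta \cup \{(A,u)\}$ and $\Delta \cup \{(\lnot A,u)\}$.
\end{enumerate}
The tableau is \emph{closed} if each leaf contains a pair of the form $(A,u)$, $(\lnot A,u)$.
\end{definition}

As in~\cite{MSS}, formulas remain in the label after they are used; see also~\cite[Section~3]{DM}. Thus a variable that is absent from a label is absent from all ancestor labels, and the correctness of a step depends only on the label to which it is applied.

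\begin{lemma}\label{lem:finite}
If $\Delta$ has a closed tableau, then there is a finite $\Delta_0 \subseteq \Delta$ such that every $\Delta'$ with $\Delta_0 \subseteq \Delta' \subseteq \Delta$ has a closed tableau.
\end{lemma}
\begin{proof}
Choose a closing pair at each leaf. Let $\Delta_0$ consist of the members of $\Delta$ that belong to a chosen pair or to which a rule is applied. The same steps can be performed starting from $\Delta'$: each formula needed is in $\Delta_0$ or was added by an earlier step, and new variables remain new.
\end{proof}

The soundness argument is the usual one, as in~\cite[Theorem~8]{MSS}.

\begin{theorem}[Soundness]\label{thm:sound}
A satisfiable s-theory has no closed tableau.
\end{theorem}
\begin{proof}
Let the frame $R$ satisfy $\Gamma$, and consider a tableau for~$\Gamma$. Call a node \emph{good} if there is a map $f \colon W \to R$ such that $f(u)$ makes $A$ true for every $(A,u)$ in its label. The root is good because $R$ is nonempty. A good node that is not a leaf has a good child. For a decomposition the same $f$ works, by $(*)$ or because $R$ satisfies the strict implications of~$\Gamma$. It also works for rule~$C$. For rule $\not\strictif$, redefine $f$ at the new variable to be a witness in~$R$. Hence some leaf is good, and this leaf contains no closing pair.
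\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
If an s-theory $\Gamma$, of any cardinality, has no closed tableau, then $\Gamma$ is satisfiable.
\end{theorem}
\begin{proof}
Fix $u \in W$. Call a set $M$ of propositional formulas \emph{open} if
\[
\Gamma[M] = \Gamma \cup \{(A,u) : A \in M\}
\]
has no closed tableau. The empty set is open. So is $\{A, \lnot B\}$ whenever $A \not\strictif B$ is in $\Gamma$, because rule $\not\strictif$ leads from $\Gamma$ to $\Gamma[\{A,\lnot B\}]$. By Lemma~\ref{lem:finite}, the union of a nonempty chain of open sets is open. By Zorn's lemma, each open set therefore extends to a maximal one.

Let $M$ be a maximal open set, and let $P$ be a nonliteral in $M$ or a strict implication in~$\Gamma$. Then \emph{$M$ includes an alternative of $P$}. Otherwise, maximality gives a closed tableau for $\Gamma[M \cup S]$ for each alternative $S$ of $P$, and decomposing $P$ at $u$ joins these into a closed tableau for~$\Gamma[M]$.

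Let $w_M$ be the valuation whose true variables are those in~$M$. It makes the literals in $M$ true, since an open set cannot contain both $X$ and~$\lnot X$. By $(*)$, the previous paragraph, and induction on length, it makes all of $M$ true. For each $A \strictif B$ in $\Gamma$ we have $\lnot A \in M$ or $B \in M$, and so $w_M(A \to B) = T$.

Now let $R$ be the set of all these valuations~$w_M$. It is nonempty because $\emptyset$ is open, and we have just seen that it satisfies the strict implications of~$\Gamma$. For each $A \not\strictif B$ in $\Gamma$, a maximal open set extending $\{A, \lnot B\}$ supplies a witness in~$R$. Thus $R$ satisfies~$\Gamma$.
\end{proof}

Every valuation in this frame is obtained with the same variable~$u$. In particular, the proof applies when $\Gamma$ has more nonimplications than there are world variables.

\begin{definition}
The formulas $A \strictif B$ and $A \not\strictif B$ are \emph{strict negations} of each other, and $-\phi$ denotes the strict negation of~$\phi$. We call $\phi$ a \emph{strict consequence} of $\Gamma$ if $\phi$ holds in all frames satisfying~$\Gamma$.
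\end{definition}

We can now state the main theorem of~\cite{MSS}.

\begin{theorem}\label{thm:main}
For every s-theory $\Gamma$ and s-formula $\phi$, the set $\Gamma \cup \{-\phi\}$ has a closed tableau if and only if $\phi$ is a strict consequence of~$\Gamma$.
\end{theorem}
\begin{proof}
Each frame satisfies exactly one of $\phi$ and $-\phi$. Hence $\phi$ is a strict consequence of $\Gamma$ exactly when $\Gamma \cup \{-\phi\}$ is unsatisfiable. Apply Theorems~\ref{thm:sound} and~\ref{thm:complete}.
\end{proof}

\begin{corollary}[Compactness]
Every unsatisfiable s-theory has a finite unsatisfiable subset.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:complete}, Lemma~\ref{lem:finite}, and Theorem~\ref{thm:sound}, in that order.
\end{proof}

The completeness proof also shows that refutations of the shape used in~\cite{DM} are available within the original system.

\begin{corollary}
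Every unsatisfiable s-theory has a closed tableau that uses one world variable, does not use rule $C$, and uses rule $\not\strictif$ only at the root, if at all.
\end{corollary}
\begin{proof}
Suppose that $\Gamma$ has no such tableau. In the proof of Theorem~\ref{thm:complete}, call $M$ open if $\Gamma[M]$ has no closed tableau consisting only of decompositions at~$u$. The empty set and the sets $\{A,\lnot B\}$ are still open. The steps in Lemma~\ref{lem:finite} and the joining of tableaux respect this restriction, so the same proof shows that $\Gamma$ is satisfiable.
\end{proof}

Decidability does not require tableaux. For an s-theory $\Gamma$, let $R_\Gamma$ be the set of all valuations that make $A \to B$ true for every $A \strictif B$ in~$\Gamma$. The criterion in the next proof is essentially~\cite[Lemma~4]{DM}. We add a nonemptiness condition, which matters for theories such as $\{X \strictif \lnot X,\ \lnot X \strictif X\}$.

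\begin{theorem}[Decidability]
With variables coded by natural numbers, it is decidable whether a given s-formula $\phi$ is a strict consequence of a given finite s-theory~$\Gamma$.
\end{theorem}
\begin{proof}
Let $\Delta = \Gamma \cup \{-\phi\}$. Any frame satisfying $\Delta$ is a subset of~$R_\Delta$. Hence $\Delta$ is satisfiable if and only if $R_\Delta$ is nonempty and contains a witness for each nonimplication in~$\Delta$. This can be checked with a truth table for the variables of~$\Delta$.
\end{proof}

\section{Two fragments}\label{sec:fragments}

We turn to the two fragments for which~\cite{MSS} gives direct rules of inference.

\begin{definition}
The fragment $\calF_2$ contains the formulas $A \strictif X$ and $A \not\strictif X$ in which $X$ is a variable and the \emph{antecedent} $A$ is a nonempty conjunction of variables. In the fragment $\calF_1$, the antecedent must be a single variable.
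\end{definition}

\begin{definition}\label{def:rules}
Below, $U,X,Y,Z$ are variables and $A,B$ are nonempty conjunctions of variables, except that $B$ may be empty in (HS). Both fragments have the axioms (I) $X \strictif X$. The rules for $\calF_2$ are
\begin{gather*}
\text{(W)}\ \ \frac{A \strictif Y}{B \strictif Y}
\quad\text{if all conjuncts of $A$ occur in $B$,}
\\[1ex]
\text{(HS)}\ \ \frac{X \land B \strictif Y \qquad A \strictif X}{A \land B \strictif Y},
\\[1ex]
\text{(N)}\ \ \frac{A \not\strictif Y \qquad A \land Z \strictif Y \qquad A \strictif U \text{ for all conjuncts $U$ of $B$}}{B \not\strictif Z}.
\end{gather*}
The rules for $\calF_1$ are
\[
\text{(HS)}\ \ \frac{X \strictif Y \qquad Y \strictif Z}{X \strictif Z},
\qquad
\text{(N)}\ \ \frac{X \not\strictif Y \qquad Z \strictif Y \qquad X \strictif U}{U \not\strictif Z}.
\]
\end{definition}

These systems are sound. Indeed, (I), (W), and (HS) hold at each valuation separately. In a frame satisfying the premises of either rule (N), a witness for the first premise is also a witness for the conclusion.

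Fix one of the fragments and a theory $\Gamma$ in it. ``Derivable'' will mean derivable from $\Gamma$ in the system for that fragment. We call $\Gamma$ \emph{consistent} if there is no $D \not\strictif Y$ in $\Gamma$ for which $D \strictif Y$ is derivable. Satisfiable theories are consistent by soundness, so our result covers both the semantic and the syntactic reading of this hypothesis in~\cite{MSS}.

Following~\cite{MSS}, for each antecedent $A$ of the fragment let $w_A$ be the valuation that makes a variable $X$ true exactly when $A \strictif X$ is derivable.

\begin{lemma}\label{lem:closure}
For each antecedent $A$, we have $w_A(A) = T$ and $w_A \in R_\Gamma$.
\end{lemma}
\begin{proof}
For $\calF_1$, the two claims follow from (I) and (HS), respectively. For $\calF_2$, the first follows from (I) and (W). For the second, suppose that $U_1 \land \cdots \land U_k \strictif Y$ is in $\Gamma$ and each $A \strictif U_i$ is derivable. Rule (W) gives $U_1 \land \cdots \land U_k \land A \strictif Y$. Use (HS) to replace the leading $U_i$ by $A$, and (W) to delete that copy of~$A$. After $k$ such steps we obtain $A \strictif Y$.
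\end{proof}

The next theorem contains Theorems~17 and~20 of~\cite{MSS}. Its proof uses the same valuations as theirs, but first isolates the nonimplication to which (N) will be applied, which removes the subcases.

\begin{theorem}[Completeness for $\calF_1$ and $\calF_2$]
Let $i \in \{1,2\}$, and let $\Gamma$ be a consistent theory in~$\calF_i$. Every strict consequence $\phi \in \calF_i$ of $\Gamma$ is derivable from $\Gamma$ in the system for~$\calF_i$.
\end{theorem}
\begin{proof}
By consistency and Lemma~\ref{lem:closure}, each $D \not\strictif Y$ in $\Gamma$ has the witness $w_D \in R_\Gamma$. The lemma also shows that $R_\Gamma$ is nonempty, so $R_\Gamma$ satisfies~$\Gamma$.

\textbf{Case 1:} $\phi$ is $B \strictif Z$. Since $R_\Gamma$ satisfies $\phi$ and contains $w_B$, we have $w_B(Z) = T$. Thus $\phi$ is derivable.

\textbf{Case 2:} $\phi$ is $B \not\strictif Z$. Remove all witnesses for $\phi$ from~$R_\Gamma$. What remains contains $w_Z$, so it is a frame. It does not satisfy $\phi$, and hence it fails some $D \not\strictif Y$ in~$\Gamma$. In other words, \emph{every witness for $D \not\strictif Y$ in $R_\Gamma$ makes $B$ true and $Z$ false}.

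Applied to $w_D$, this shows that $D \strictif U$ is derivable for every conjunct $U$ of~$B$. It also shows that any $w \in R_\Gamma$ making $D$ and $Z$ true must make $Y$ true. For $\calF_2$, take $w = w_{D \land Z}$ to see that $D \land Z \strictif Y$ is derivable. For $\calF_1$, let $w$ make a variable true when $w_D$ or $w_Z$ does. This $w$ is in $R_\Gamma$ because all antecedents are single variables, and since $w_D(Y) = F$, we see that $Z \strictif Y$ is derivable. In either fragment, rule (N) now yields~$\phi$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BenAri}
M.~Ben-Ari, \emph{Mathematical logic for computer science}, 3rd ed., Springer, 2012.

\bibitem{BRV}
P.~Blackburn, M.~de~Rijke, and Y.~Venema, \emph{Modal logic}, Cambridge University Press, 2001.

\bibitem{DM}
G.~D'Agostino and A.~Marcone, \emph{The logic of the reverse mathematics zoo}, Math. Structures Comput. Sci., published online 2016, arXiv:1512.08035.

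\bibitem{FD}
G.~Fern\'andez D\'{\i}ez, \emph{The strong completeness of the tableau method}, Contextos (1998), no.~31--32, 297--308.

\bibitem{Fitting}
M.~Fitting, \emph{First-order logic and automated theorem proving}, 2nd ed., Springer, 1996.

\bibitem{MSS}
C.~Mummert, A.~Saadaoui, and S.~Sovine, \emph{The modal logic of Reverse Mathematics}, Arch. Math. Logic \textbf{54} (2015), no.~3--4, 425--437, arXiv:1401.0648.

\bibitem{Simpson}
S.~G. Simpson, \emph{Subsystems of second order arithmetic}, 2nd ed., Cambridge University Press, 2009.

\bibitem{Smullyan}
R.~M. Smullyan, \emph{First-order logic}, Ergebnisse der Mathematik und ihrer Grenzgebiete, vol.~43, Springer, 1968.

\end{thebibliography}

\end{document}
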